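# Straight-Through meets Basis Pursuit: the Phase Transition of Support Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Support Exploration Algorithm* (SEA) of Mohamed, Malgouyres, Emiya and Chaux applies the *straight-through estimator* (STE) to sparse recovery, and is designed to visit many supports. We ask how far this exploration can go. For an $m\times n$ Gaussian matrix and an $s$-sparse signal with $s=o(n)$, the answer changes abruptly at $m=2s\log(n/s)$, the threshold of basis pursuit. Below it, no top-$k$ STE started at zero ever visits the true support, whatever its loss, step sizes and running time. Above it, the unmodified SEA reaches any fixed relative accuracy in a number of iterations that depends neither on the dimension nor on the amplitudes. For entries of comparable sizes, recovery is exact when $s$ is bounded, and after $O(\log s)$ restarts otherwise. Under noise, the average of the iterates attains the worst-case error of the optimally tuned Lasso, without knowing the noise level.

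## 1 Introduction

**Support exploration.** We observe $y=Ax^*+e$, where $A\in\mathbb R^{m\times n}$ and $x^*$ is supported in an unknown set $S^*$ of size $s$. SEA [1] maintains a dense vector $\mathcal X^t$. It fits $y$ by least squares on the $k\ge s$ largest entries of $\mathcal X^t$, then subtracts from $\mathcal X^t$ the gradient computed at that fit. The loss is allowed to increase, so SEA can leave supports on which descent methods stop.

The experiments of [1] show a phase transition for Gaussian matrices, but the theory of [1] does not locate it. For $k=s$, that theory needs a restricted isometry constant $\delta_{2s+1}=O(s^{-3/2})$. This costs on the order of $s^4\log(n/s)$ Gaussian measurements, and more when the amplitudes are uneven.

**Which supports can be explored?** Without noise, exhaustive search recovers $S^*$ from $s+1$ Gaussian measurements. One might hope that SEA approaches this performance when given more time. However, every gradient belongs to the row space of $A$. Started at zero, SEA can therefore only visit the top-$k$ sets of vectors in an $m$-dimensional subspace. We ask when $S^*$ is one of these sets, and whether SEA then finds it.

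**Contributions.** We answer for Gaussian matrices, with $m\sim\alpha\cdot2s\log(n/s)$ and $k=O(s)$.

- If $\alpha<1$, no explored support contains more than a fraction $\alpha+o(1)$ of $S^*$. For $k=s$, at most $\binom nk^{\alpha(1-\log\alpha)+o(1)}$ supports can be explored, all observations $y$ taken together (Theorem 4.1).
- If $\alpha>1$ and $e=0$, the relative squared error of SEA after $T$ iterations is $O(1/T)$, uniformly in the amplitudes (Theorem 4.2). Corollary 4.3 draws the consequences for support recovery.
- If $\alpha>1$ and $e\ne0$, the error of the averaged iterate is asymptotically at most $\|e\|/\sqrt{\alpha-1}$. For strong signals this value is attained, and the average is a soft thresholding of $x^*$ (Theorem 4.2).

When $s\to\infty$, we prove almost exact support recovery for a single run. Our proof of exact recovery then uses restarts.

**Organization of the article.** Section 2 reviews earlier work and Section 3 describes the setting. Section 4 states and discusses the results, and Section 5 concludes. The proofs are in Appendices A, B and C.

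## 2 Related Works

**On the STE.** Most analyses concern quantization. Jeong, Xin and Yin [2] bound the sample complexity of the iterates, and of their average, for a two-layer binary network. Eamaz [3] studies the long-run behavior of rounded networks. The STE is a form of dual averaging [4]. Confinement to the row space is a familiar feature of such methods, including linearized Bregman iterations [5] and their $k$-support analog [6]. Those two algorithms solve a convex problem, while none is known for SEA.

**On Gaussian thresholds.** Basis pursuit has its transition at $m_0\sim2s\log(n/s)$ [7, 8]. Above it, the optimally tuned Lasso has worst-case error $\|e\|\sqrt{m_0/(m-m_0)}$ asymptotically [9, 10]. Orthogonal Matching Pursuit succeeds with about $2s\log n$ measurements [11]. For thresholding, which is essentially the first step of SEA, the known guarantee degrades with the ratio of the mean to the smallest squared amplitude [12]. Methods that know the amplitude profile can exploit it [12, 13]. In particular, Takeuchi [13] gives a state evolution for message passing under sublinear sparsity. It does not cover the least-squares step of SEA.

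**Position of the article.** To our knowledge, this is the first sharp measurement threshold for SEA or any top-$k$ STE. We borrow three ideas. A column chosen for its correlation with a vector behaves like a multiple of that vector plus fresh noise, as in sparse regression codes [14]. The iteration bound is in the spirit of Novikoff's perceptron argument [15]. The restarts are analyzed by a local version of Foucart's proof for Hard Thresholding Pursuit (HTP) [16]. The main new steps are a rigidity lemma for adaptively selected columns (Lemma B.1) and an explicit limit recursion for SEA (Lemma B.4).

## 3 Method

### 3.1 Notations

The columns of $A$ are $a_1,\dots,a_n$, and $A_S$ is the submatrix indexed by $S$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\hat z=z/\|z\|$, and $\mathbf 1_S$ for the indicator vector of $S$. The set $\mathrm{largest}_k(\mathcal X)$ indexes the $k$ entries of largest magnitude, with ties broken by a fixed rule.

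### 3.2 The Algorithm and Its Explorable Supports

Given $\mathcal X^0$ and $\eta>0$, SEA iterates

$$S^t=\mathrm{largest}_k(\mathcal X^t),\qquad x^t_{S^t}=A_{S^t}^\dagger y,\qquad r_t=y-Ax^t,\qquad \mathcal X^{t+1}=\mathcal X^t+\eta A^Tr_t,$$

where $x^t$ vanishes outside $S^t$. A run of $T$ iterations returns the iterate $x^{t_{BEST}}$ with the smallest residual among $x^0,\dots,x^{T-1}$. We also consider the average $\bar x^T=\frac1T\sum_{t<T}x^t$.

With $z_t=\sum_{p<t}r_p$, we have

$$\mathcal X^t=\mathcal X^0+\eta A^Tz_t. \tag{1}$$

A formula of this form holds for any loss that depends on $x$ through $Ax$, and for any choice of the coefficients on $S^t$. It also survives variable step sizes, momentum and minibatches. It fails for HTP, which feeds $x^t$ back into $\mathcal X^{t+1}$.

Call a support $S$ with signs $\epsilon\in\{\pm1\}^S$ *explorable* if some $\mathcal X=A^Tz$ satisfies $\epsilon_i\mathcal X_i>\max_{j\notin S}|\mathcal X_j|$ for all $i\in S$. An elementary observation, valid for every matrix, already points to basis pursuit.

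**Proposition 3.1.** *Let $k<n$. All signed supports of size $k$ are explorable if and only if basis pursuit recovers all $k$-sparse vectors.*

The proof is in Appendix A.1.

### 3.3 The Gaussian Model

The entries of $A$ are independent $\mathcal N(0,1/m)$. As $n\to\infty$, we assume, for constants $K\ge1$ and $\alpha>0$,

$$s\le k\le Ks,\qquad \Lambda:=\log(n/k)\to\infty,\qquad \frac{m}{2s\Lambda}\to\alpha .$$

We set $\rho=\sqrt{2\Lambda/m}$. Then $s\rho^2\to1/\alpha$, $k=o(m)$ and $m=o(n)$.

The set $S^*$ is independent of $A$. The noise is $e=\sigma a_0$, where $\sigma\ge0$ and $a_0$ is a unit vector independent of $A$. "With high probability" (w.h.p.) means with probability tending to one.

## 4 Theoretical Analysis

We begin with what cannot be explored.

**Theorem 4.1 (Limits of exploration).** *W.h.p., the following statements hold.*

1. *For every $k$-sparse $\mathcal X^0$ and every $z\neq0$, the set $\mathrm{largest}_k(\mathcal X^0+A^Tz)$ contains at most $(\alpha+o(1))s$ elements of $S^*\setminus\mathrm{supp}(\mathcal X^0)$.*
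2. *If $k=s$ and $\alpha<1$, the number of distinct sets $\mathrm{largest}_k(A^Tz)$, $z\in\mathbb R^m$, is at most $\binom nk^{\alpha(1-\log\alpha)+o(1)}$.*

The proof is in Appendix A.3. By (1), the theorem applies to all iterations at once. The initialization may depend on $A$ and $y$. So when SEA post-processes the output of another algorithm, it adds at most about $m/(2\Lambda)$ correct indices. In the second statement, $\alpha(1-\log\alpha)<1$, so almost all supports are out of reach.

We now show that SEA attains this limit. When $\mathcal X^0=0$, the set $S^0$ is fixed by the tie-breaking rule. We assume that this arbitrary set carries little of the signal:

$$\|x^*_{S^0}\|\le(k/n)^{1/4}\|x^*\|. \tag{2}$$

By Markov's inequality, (2) holds w.h.p. when the entries of $x^*$ are placed at random.

**Theorem 4.2 (Recovery - Gaussian case).** *Let $\alpha>1$, $\mathcal X^0=0$ and $\eta>0$. There is a constant $C=C(\alpha,K)$ such that, for every fixed $T$, the following holds w.h.p. For all $x^*$ supported in $S^*$ and satisfying (2), and all $\sigma\ge0$, with $E^2=\|x^*\|^2+\sigma^2$,*

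$$\|x^{t_{BEST}}-x^*\|^2\le C\Big(\frac{E^2}{T}+\sigma E\Big), \tag{3}$$

$$\|\bar x^T-x^*\|\le\frac{\sigma}{\sqrt{\alpha-1}}+\frac{CE}{\sqrt T}. \tag{4}$$

*If moreover $\min_{i\in S^*}|x^*_i|\ge\lambda:=\sigma/\sqrt{s(\alpha-1)}$, then*

$$\big\|\bar x^T-\big(x^*-\lambda\,\mathrm{sign}(x^*)\big)\big\|\le\frac{CE}{\sqrt T}. \tag{5}$$

The proof is in Appendix B. Its intuition is simplest for $\sigma=0$ and $\|y\|=1$.

1. Wrong columns set the entry price of the support at $|\langle a_j,z_t\rangle|\approx\rho\|z_t\|$.
2. A correct coordinate stops growing once it is selected, because the gradient vanishes on $S^t$. The correct columns therefore account for at most $\|z_t\|/\sqrt\alpha+1$ of the norm of $z_t$.
3. Wrong columns are discarded after one use. Their contributions are nearly orthogonal, with total squared norm at most $\sum_{p<t}\|r_p\|^2=\langle y,z_t\rangle\le\|z_t\|$.

For $\alpha>1$, these bounds force $\|z_t\|$ to stay bounded. Hence $\sum_p\|r_p\|^2$ is bounded too. Most of the work goes into justifying the third point.

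The constant $1/\sqrt{\alpha-1}$ in (4) is that of the optimally tuned Lasso recalled in Section 2. By (5), it cannot be improved for $\bar x^T$. SEA finds the level $\lambda$ without being given $\sigma$, and this level does not depend on $k$. For small noise, (4) is of order $\sigma$, whereas our bound (3) on the usual output is of order $\sqrt\sigma$.

Together, the two theorems locate the phase transition.

**Corollary 4.3 (Phase transition).** *Let $e=0$ and $\mathcal X^0=0$. Let $x^*$ consist of $s$ given nonzero values, placed at uniformly random positions independently of $A$. Write $x_{\min}=\min_{i\in S^*}|x_i^*|$.*

1. *If $\alpha<1$, then w.h.p. $\sup_{t\ge0}|S^t\cap S^*|\le(\alpha+o(1))s$.*

*Assume now that $\alpha>1$ and $\|x^*\|\le R\sqrt s\,x_{\min}$ for a constant $R$.*

2. *For every fixed $T$, w.h.p. $|S^*\setminus S^{t_{BEST}}|\le CR^2s/T$. In particular, if $s$ is fixed and $T>CR^2s$, then w.h.p. SEA returns $x^*$.*
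3. *Let $k=s$ and let $T$ be a large enough constant. After the first run, restart SEA $\lceil\log_4s\rceil$ times from its previous output, each time for two iterations with $\eta=1$. W.h.p. the final output is $x^*$.*

The proof is in Appendix C. The signals in the phase transition experiment of [1] satisfy the hypothesis with $R=2$.

The experiments of [1] also normalize the columns. When $s\to\infty$, this does not affect Theorems 4.1 and 4.2. Indeed, all column norms are then $1+o(1)$ w.h.p., since $\log n=o(m)$. Normalizing leaves the residual of each support unchanged, and it multiplies coefficients and correlations by $1+o(1)$. The proofs use the selection rule only up to such factors.

## 5 Conclusions and Perspectives

On Gaussian matrices with $s=o(n)$, support exploration has the same threshold as basis pursuit and, after averaging, the same worst-case noise sensitivity as the Lasso. The obstruction below the threshold is geometric, so neither tuning nor a longer run removes it. To do better, an algorithm must leave the row space, for instance through a warm start or a feedback of the sparse iterate.

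Two questions remain open. We do not know the threshold for exact recovery in a single run when $s\to\infty$. Our results are also asymptotic in $\log(n/k)$, and do not give the transition curve at a fixed ratio $m/n$.

## References

[1] M. Mohamed, F. Malgouyres, V. Emiya, C. Chaux. Straight-Through meets Sparse Recovery: the Support Exploration Algorithm. ICML, 2024. arXiv:2301.13584.

[2] H. Jeong, J. Xin, P. Yin. Beyond discreteness: sample complexity analysis of straight-through estimator for 1-bit quantization. arXiv:2505.18113.

[3] A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

[4] Y. Bai, Y.-X. Wang, E. Liberty. ProxQuant: quantized neural networks via proximal operators. ICLR, 2019.

[5] W. Yin, S. Osher, D. Goldfarb, J. Darbon. Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing. SIAM J. Imaging Sci., 2008.

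[6] W. de Vazelhes, B. Mukhoty, X.-T. Yuan, B. Gu. Iterative regularization with $k$-support norm: an important complement to sparse recovery. arXiv:2401.05394.

[7] D. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. J. Amer. Math. Soc., 2009.

[8] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. Inf. Inference, 2014.

[9] D. Donoho, A. Maleki, A. Montanari. The noise-sensitivity phase transition in compressed sensing. IEEE Trans. Inf. Theory, 2011.

[10] S. Oymak, C. Thrampoulidis, B. Hassibi. The squared-error of generalized LASSO: a precise analysis. Allerton, 2013.

[11] A. Fletcher, S. Rangan. Orthogonal matching pursuit: a Brownian motion analysis. IEEE Trans. Signal Process., 2012.

[12] A. Fletcher, S. Rangan, V. Goyal. Ranked sparse signal support detection. arXiv:1110.6188.

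[13] K. Takeuchi. Generalized approximate message-passing for compressed sensing with sublinear sparsity. arXiv:2409.06320.

[14] R. Venkataramanan, T. Sarkar, S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. IEEE Trans. Inf. Theory, 2014.

[15] A. Novikoff. On convergence proofs on perceptrons. Symp. Math. Theory of Automata, 1962.

[16] S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. SIAM J. Numer. Anal., 2011.

[17] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

## Appendix A. Proofs of the Limits of Exploration

### A.1 Proof of Proposition 3.1

We use two facts from [17, Chapter 4]. First, if basis pursuit has a unique solution $x$ with support $S$, then some $\mathcal X=A^Tz$ equals $\mathrm{sign}(x)$ on $S$ and has magnitudes less than $1$ elsewhere. This gives the "if" part. Second, basis pursuit recovers all $k$-sparse vectors as soon as $\|h_S\|_1<\|h_{\overline S}\|_1$ for all nonzero $h\in\ker A$ and all $|S|=k$.

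For the converse, take such $h$ and $S$. We may assume $h_S\ne0$. Let $\mathcal X$ explore $S$ with the signs of $h_S$, chosen arbitrarily at zero entries, and let $\tau=\|\mathcal X_{\overline S}\|_\infty$. Since $\langle\mathcal X,h\rangle=0$,

$$\tau\|h_S\|_1<\langle\mathcal X_S,h_S\rangle\le\tau\|h_{\overline S}\|_1.\qquad\square$$

### A.2 Reminders on Gaussian Matrices

Let $G$ be a $p\times q$ matrix with independent $\mathcal N(0,1/m)$ entries. See [17, Chapters 8 and 9] for the following facts.

**Fact 1.** We have $\mathbb E\|G\|\le(\sqrt p+\sqrt q)/\sqrt m$. If $p\ge q$, all singular values of $G$ are within $\sqrt{q/m}+u$ of $\sqrt{p/m}$, except with probability $2\exp(-mu^2/2)$.

**Fact 2.** A function of $G$ that is $1$-Lipschitz for the Frobenius norm exceeds its mean by $u$ with probability at most $\exp(-mu^2/2)$.

We also use repeatedly that a statement holding w.h.p. for every fixed tolerance holds w.h.p. for a tolerance tending to zero slowly enough.

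### A.3 Proof of Theorem 4.1

**Lemma A.1 (Entry price).** *There is a sequence $\delta_n\to0$ such that w.h.p., for every $z$, at least $2k$ indices satisfy $|\langle a_j,z\rangle|\ge(1-\delta_n)\rho\|z\|$.*

*Proof.* Fix $\delta\in(0,1/2)$ and a unit vector $z$. Each index independently satisfies $|\langle a_j,z\rangle|\ge(1-\delta)\rho$ with probability $\exp(-(1-\delta)^2\Lambda-o(\Lambda))$. For large $n$, the number of such indices therefore has mean at least $k\exp(\delta\Lambda)$. By Chernoff's bound, it is below $3k$ with probability at most $\exp(-k\exp(\delta\Lambda)/8)$.

The unit sphere has a $\sqrt{k/n}$-net of size at most $(3\sqrt{n/k})^m=\exp(O(k\Lambda^2))$. So w.h.p. the count is at least $3k$ at every point of the net.

Also, w.h.p. $\|A\|\le2\sqrt{n/m}$. If $z'$ is the net point nearest to $z$, then $\|A^T(z-z')\|^2\le4k/m=2k\rho^2/\Lambda$. For large $n$, at most $k$ correlations thus differ by more than $\delta\rho$. The claim follows with tolerance $2\delta$. $\square$

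*First statement.* At least $k$ of the indices given by the lemma lie outside $\mathrm{supp}(\mathcal X^0)$. Every selected entry of $\mathcal X^0+A^Tz$ therefore has magnitude at least $(1-\delta_n)\rho\|z\|$. If $\ell$ elements of $S^*\setminus\mathrm{supp}(\mathcal X^0)$ are selected, Fact 1 gives

$$\ell(1-\delta_n)^2\rho^2\le\|A_{S^*}\|^2=1+o(1).$$

We conclude with $\rho^{-2}\sim\alpha s$.

*Second statement.* By the lemma, any $S=\mathrm{largest}_k(A^Tz)$ with $z\ne0$ satisfies $\|A_S\|^2\ge(1-\delta_n)^2k\rho^2$, and this bound tends to $1/\alpha$.

Fix $S$. The norm $\|A_S\|$ is at most $(1-\delta)^{-1}\max_h\|A_Sh\|$, where $h$ ranges over a $\delta$-net of size at most $(3/\delta)^k=\exp(o(m))$. For a unit vector $h$ and $u>1$, the chi-square bound reads

$$\mathbb P(\|A_Sh\|^2\ge u)\le\exp\big(-\tfrac m2(u-1-\log u)\big).$$

Let $\delta\to0$ slowly and use $m/2\sim\alpha\log\binom nk$. The set $S$ then satisfies the norm condition with probability at most $\binom nk^{-(1-\alpha+\alpha\log\alpha)+o(1)}$. Markov's inequality, applied to the number of such sets, concludes. $\square$

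## Appendix B. Proof of Theorem 4.2

Fix $T$ and condition on $S^*$ and $a_0$. Since $\alpha>1$, we have $k\rho^2\le K$ for large $n$. We treat $a_0$ as an extra column that is never selected, and set $U_0=\{0\}\cup S^*\cup S^0$.

### B.1 Rigidity of Adaptively Selected Columns

A *chain* is a sequence $N_1,\dots,N_t$, with $t\le T$, of disjoint subsets of $\{1,\dots,n\}\setminus U_0$, each of size at most $k$. We call these sets its *links*. Let $U_t=U_{t-1}\cup N_t$ and $V_t=\mathrm{span}\{a_j:j\in U_t\}$.

Write $A_{N_t}=B_t+G_t$, where the columns of $B_t$ lie in $V_{t-1}$ and those of $G_t$ lie in $V_{t-1}^\perp$. Let $f_t^2$ be the sum of the two largest squared singular values of $B_t$, missing values counting as zero. The link $N_t$ is

- *aligned* if $f_t^2\ge(1-\delta_n)^2\rho^2|N_t|$;
- *$\varepsilon$-regular* if $f_t^2\le\rho^2|N_t|+\varepsilon$ and $\|G_t^TG_t-I\|\le\varepsilon$.

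Empty links have both properties. The next lemma says that alignment uses up all the freedom available in the choice of the columns.

**Lemma B.1.** *For every fixed $\varepsilon>0$, w.h.p., in every chain whose links are all aligned, all links are $\varepsilon$-regular.*

*Proof.* Fix a chain and condition on the columns indexed by $U_{t-1}$. In orthonormal bases of $V_{t-1}$ and $V_{t-1}^\perp$, the matrices $B_t$ and $G_t$ are independent and have independent $\mathcal N(0,1/m)$ entries.

Since $\dim V_{t-1}=O(k)=o(m)$, Fact 1 gives $\mathbb Ef_t=o(1)$. The function $f_t$ is $1$-Lipschitz. By Fact 2, uniformly for bounded $u\ge0$,

$$\mathbb P(f_t^2\ge u)\le\exp(-mu/2+o(m)).$$

As $m\rho^2/2=\Lambda$, the link is aligned with conditional probability at most $\exp(-|N_t|\Lambda+o(m))$. Now apply the same tail bound at $u=\rho^2|N_t|+\varepsilon$, and Fact 1 to the independent matrix $G_t$. The link is aligned but not regular with conditional probability at most $\exp(-|N_t|\Lambda-c_\varepsilon m+o(m))$, for some $c_\varepsilon>0$.

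Multiply these bounds along a chain that ends at its first irregular link, and sum over all chains. Each link contributes a factor at most

$$\sum_{N\subseteq\{1,\dots,n\}}\exp(-|N|\Lambda)=(1+k/n)^n\le\exp(k).$$

The total probability is at most $T\exp(Tk-c_\varepsilon m+o(m))$, which tends to zero. $\square$

### B.2 Preliminaries

W.h.p., three properties hold together: the conclusion of Lemma A.1, that of Lemma B.1 with some $\varepsilon_n\to0$, and $\|A_{U_0}^TA_{U_0}-I\|\le\varepsilon_n$. The last one follows from Fact 1 and $\mathbb E\|A_{S^*\cup S^0}^Ta_0\|^2\le2k/m$. This event does not involve the values of $x^*$ or $\sigma$.

The rest of the proof is deterministic. Take any sequence of instances $(A,x^*,\sigma)$ with $n\to\infty$ and $A$ in this event. By homogeneity, assume $E=1$. It suffices to prove (3)-(5), up to $o(1)$, along a subsequence. Indeed, $o(1)$ is eventually smaller than $1/T$, so after enlarging $C$ there can be no infinite sequence of counterexamples.

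For vectors and matrices, $o(1)$ refers to the norm. Constants written $c>0$ or $O(1)$ may depend on $T$ and on the subsequence. The constant $C$ depends only on $\alpha$ and $K$.

By (2), $A_{S^0}^Ty=o(1)$, so $r_0=y+o(1)$. Each $r_p$ is an orthogonal projection of $y$, hence $\langle y,z_t\rangle=\sum_{p<t}\|r_p\|^2$. In particular $z_t\ne0$ for $t\ge1$. Lemma A.1 gives

$$|\langle a_j,z_t\rangle|\ge(1-\delta_n)\rho\|z_t\|\qquad\text{for }j\in S^t. \tag{6}$$

Consider the chain $N_t=S^t\setminus U_{t-1}$ of newly selected indices, and let $U=U_T$. Note that $z_t\in V_{t-1}$. Changing the signs of columns affects neither supports nor residuals. We may thus assume that $x^*\ge0$, and that $\langle a_j,z_t\rangle>0$ for $j\in N_t$.

Let $Q$ be the matrix with columns $q_j=a_j$ for $j\in U_0$, and $q_j=a_j-\rho\hat z_t$ for $j\in N_t$.

**Lemma B.2.** *We have $Q^TQ=I+o(1)$. The singular values of $A_U$ lie between $c$ and $O(1)$.*

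*Proof.* Let $g=B_t^T\hat z_t=A_{N_t}^T\hat z_t$. By (6), its entries are at least $(1-\delta_n)\rho$. Every link is therefore aligned, hence regular. Since $\|g\|\le f_t$,

$$\|g-\rho\mathbf 1\|^2\le f_t^2-2(1-\delta_n)\rho^2|N_t|+\rho^2|N_t|=o(1).$$

For a unit vector $u\perp\hat z_t$, we have $\|B_t^Tu\|^2\le f_t^2-\|g\|^2=o(1)$. Hence $B_t=\rho\hat z_t\mathbf 1^T+o(1)$, that is, $Q_{N_t}=G_t+o(1)$. The matrices $A_{U_0},G_1,\dots,G_T$ are almost isometries with mutually orthogonal ranges. This proves the first claim.

By induction, the $q_j$ with $j\in U_t$ span $V_t$. So $A_U=Q(I+W)$, where $W$ is strictly block triangular and $W^{T+1}=0$. Since $k\rho^2\le K$, we have $\|W\|=O(1)$. Thus $I+W$ and its inverse are bounded. $\square$

### B.3 The Limit Recursion

Define $b\in\mathbb R^U$ by $b_0=\sigma$, $b_{S^*}=x^*_{S^*}$, and zero elsewhere. Then $\|b\|=1$ and $y=A_Ub=Qb$. We regard $x^t$ as a vector of $\mathbb R^U$ with $x_0^t=0$.

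Pass to a subsequence along which all $\|r_t\|$ and all $\|\hat z_p-\hat z_t\|$ converge, for indices below $T$. Call step $t$ *idle* if $\|r_t\|\to0$, and *active* otherwise. For $p,t\ge1$, write $p\sim t$ if $\|\hat z_p-\hat z_t\|\to0$.

We now define vectors $v_t$, $d_t$ and $\tilde x^t$ in $\mathbb R^U$, which model $z_t$, $r_t$ and $x^t$. Set $v_0=0$, $v_{t+1}=v_t+d_t$ and $Z_t=\|v_t\|$.

- At $t=0$, set $d_0=b$ and $\tilde x^0=0$.
- At an idle step, set $d_t=0$ and $\tilde x^t=b$.

In both cases, set $J_t=\emptyset$ and $\kappa_t=\beta_t=\gamma_t=0$.

At an active step $t\ge1$, split $S^t$ into

$$I_t=S^t\cap S^*,\qquad J_t=\Big(S^t\cap\bigcup_{p\le t,\ p\sim t}N_p\Big)\setminus\bigcup_{p<t}J_p,\qquad O_t=S^t\setminus(I_t\cup J_t).$$

These are the correct indices, the fresh wrong ones and the old wrong ones. Let $P_t$ be the projection that cancels the coordinates in $I_t$, and set

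$$\kappa_t=\rho^2|J_t|,\qquad\beta_t=\frac{\langle P_tb,\hat v_t\rangle}{1+\kappa_t\|P_t\hat v_t\|^2},\qquad\gamma_t=\frac{\kappa_t\beta_t}{Z_t},$$

$$d_t=P_t(b-\gamma_tv_t)-\rho\beta_t\mathbf 1_{J_t},\qquad \tilde x^t=(I-P_t)(b-\gamma_tv_t)+\rho\beta_t\mathbf 1_{J_t}.$$

The sets $J_t$ are disjoint, $v_t$ vanishes on $J_t$, and $\kappa_t\le K$. At every step,

$$b-\tilde x^t=d_t+\gamma_tv_t. \tag{7}$$

**Lemma B.3.** *For $t\ge1$:*

1. *$v_t\ge b$ on $\{0\}\cup S^*$, and $v_t\le0$ elsewhere. Moreover $0\le\gamma_t\le K/(1+K)$.*
2. *$\langle d_t,\hat v_t\rangle=\beta_t$ and $\langle d_t,b\rangle=\|d_t\|^2$. Consequently $0\le\beta_t\le\|d_t\|\le1$ and $1\le Z_t+\beta_t\le Z_{t+1}\le t+1$.*
3. *The squared norm of $v_t$ outside $\{0\}\cup S^*$ is at most $\sum_{p<t}\kappa_p\beta_p^2\le\sum_{p<t}\|d_p\|^2\le Z_t$.*

*Proof.* Idle steps change nothing, so we consider active ones.

1. The sign properties hold for $v_1=b$. If they hold for $v_t$, then $0\le\langle P_tb,v_t\rangle\le\|P_tv_t\|^2$, and so
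$$0\le\gamma_t=\frac{\kappa_t\langle P_tb,v_t\rangle}{Z_t^2+\kappa_t\|P_tv_t\|^2}\le\frac{\kappa_t}{1+\kappa_t}.$$
The coordinates in $I_t$ do not move. The others become those of $(1-\gamma_t)v_t+b-\rho\beta_t\mathbf 1_{J_t}$, which preserves the properties.

2. We have $\langle d_t,\hat v_t\rangle=\langle P_tb,\hat v_t\rangle-\kappa_t\beta_t\|P_t\hat v_t\|^2=\beta_t$. Also $\langle d_t,\tilde x^t\rangle=-\kappa_t\beta_t^2=-\gamma_t\langle d_t,v_t\rangle$. With (7), this gives $\langle d_t,b-d_t\rangle=0$. The consequences follow from the Cauchy-Schwarz inequality and $Z_{t+1}\ge\langle v_{t+1},\hat v_t\rangle$.

3. Outside $\{0\}\cup S^*$, the only nonzero coordinates are
$$v_{t,j}=-\rho\beta_p\prod_{p<p'<t}(1-\gamma_{p'}),\qquad j\in J_p,\ p<t. \tag{8}$$
Finally, $\kappa_p\beta_p^2$ is the squared norm of $d_p$ on $J_p$, and $\sum_{p<t}\|d_p\|^2=\langle b,v_t\rangle\le Z_t$. $\square$

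### B.4 SEA Follows the Limit Recursion

We write $u\preceq u'$ on a set of coordinates when the positive part of $u-u'$ has norm $o(1)$ on that set. In this notation, scalars stand for constant vectors.

**Lemma B.4.** *For $t<T$, we have $r_t=Qd_t+o(1)$ and $x^t=\tilde x^t+o(1)$. At each active step $t\ge1$,*

$$v_t\succeq\rho Z_t\ \text{ on }I_t,\qquad v_t\preceq\rho Z_t\ \text{ on }S^*\setminus I_t. \tag{9}$$

*Proof.* The case $t=0$ follows from $A_{S^0}^Ty=o(1)$. At an idle step, $A_U(b-x^t)=r_t=o(1)$, and Lemma B.2 gives $x^t=b+o(1)$.

Let $t\ge1$ be active, and assume the result for earlier steps. Then $z_p=Qv_p+o(1)$ and $\hat z_p=Q\hat v_p+o(1)$ for $1\le p\le t$. For $h\in\mathbb R^U$, define

$$\Phi_j(h)=h_j\quad(j\in U_0),\qquad\Phi_j(h)=h_j+\rho\langle\hat v_p,h\rangle\quad(j\in N_p,\ p\le t).$$

Suppose $\|h\|=O(1)$ and $u=Qh+o(1)$. Lemma B.2 and $k\rho^2\le K$ give

$$\sum_{j\in U_t}\big(\langle a_j,u\rangle-\Phi_j(h)\big)^2=o(1). \tag{10}$$

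*Step 1: old wrong indices are negligible.* We claim that $|\Phi_j(v_t)|\le\rho(Z_t-c)$ for all $j\in O_t$. By Lemma B.3, $0\le\langle\hat v_p,v_t\rangle\le Z_t$ for all $p$. There are three cases.

- If $j\in S^0$, then $\Phi_j(v_t)=0$, while $Z_t\ge1$.
- Suppose $j\in J_p$ for some $p<t$. Step $p$ is active, so $\|d_p\|\ge c$. Since $\|d_p\|^2=\langle d_p,P_pb\rangle$, we have $\langle P_pb,v_p\rangle\ge\|P_pb\|^2\ge\|d_p\|^2$. Hence $\beta_p$ is bounded away from zero. By (8), $-\rho\beta_p\le v_{t,j}\le-c\rho$. The claim follows because $Z_t\ge1+\beta_p$.
- Otherwise $v_{t,j}=0$, and $j\in N_p$ for some $p\not\sim t$. Then $\|\hat v_p-\hat v_t\|$ is bounded away from zero, and so is $Z_t-\langle\hat v_p,v_t\rangle$.

By (6), each $j\in O_t$ thus contributes at least $c^2\rho^2/4$ to the sum (10) with $(u,h)=(z_t,v_t)$. Therefore $\rho^2|O_t|=o(1)$.

*Step 2: the least-squares fit.* By the definition of $J_t$ and by (7),

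$$A_U\tilde x^t=Q\tilde x^t+\kappa_t\beta_t\hat z_t+o(1)=Q(\tilde x^t+\gamma_tv_t)+o(1)=y-Qd_t+o(1).$$

The quantity $\Phi_j(d_t)$ is zero on $I_t$. On $J_t$ it equals $-\rho\beta_t+\rho\langle\hat v_t,d_t\rangle+o(\rho)=o(\rho)$. On $O_t$ its magnitude is at most $2\rho$. By (10) and Step 1,

$$A_{S^t}^T(y-A_U\tilde x^t)=o(1).$$

So $\tilde x^t$ is supported in $S^t$ and solves the normal equations up to $o(1)$. Lemma B.2 gives $x^t=\tilde x^t+o(1)$, and then $r_t=Qd_t+o(1)$.

*Step 3: the selection rule.* By (10), $A_{S^*}^Tz_t=(v_t)_{S^*}+o(1)$, and $(v_t)_{S^*}\ge0$. The first half of (9) then follows from (6).

On $S^t\setminus S^*$, we have $|\Phi_j(v_t)|\le\rho Z_t$, so $|A^Tz_t|\preceq\rho Z_t$ there. Since $s\le k$, we can map $S^*\setminus I_t$ injectively into $S^t\setminus S^*$. An unselected index has a correlation no larger in magnitude than that of its selected image. This gives the second half of (9). $\square$

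### B.5 End of the Proof of Theorem 4.2

Let $\theta=1/\sqrt\alpha<1$ and $\omega=1/(1-\theta^2)$, so that $\theta\sqrt\omega=1/\sqrt{\alpha-1}$. Let $w_t=v_{t,0}$ be the noise coordinate. It satisfies $0\le w_{t+1}\le w_t+\sigma$.

**Bound on the norm.** At an active step, a coordinate of $I_t$ does not move, and any other coordinate $i\in S^*$ increases by at most $b_i$. Since $Z_t$ is nondecreasing, (9) and induction give

$$v_t\preceq\rho Z_t+b\quad\text{on }S^*. \tag{11}$$

Thus $\|(v_t)_{S^*}\|\le\theta Z_t+1+o(1)$. By Lemma B.3, for large $n$,

$$Z_t^2\le w_t^2+(\theta Z_t+1)^2+Z_t+o(1)\le w_t^2+\theta^2Z_t^2+4Z_t.$$

It follows that, for $1\le t\le T$,

$$Z_t\le\sqrt\omega\,w_t+4\omega,\qquad\|(v_t)_{S^*}\|\le\frac{w_t}{\sqrt{\alpha-1}}+5\omega. \tag{12}$$

**Proof of (3).** Since $w_T\le T\sigma$,

$$\frac1T\sum_{t<T}\|d_t\|^2\le\frac{Z_T}T\le\sqrt\omega\,\sigma+\frac{4\omega}T.$$

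By (7), $\|b-\tilde x^t\|\le\|d_t\|+\kappa_t\beta_t\le(1+K)\|d_t\|$. As $\|r_t\|=\|d_t\|+o(1)$, Lemma B.4 gives (3).

**Proof of (4).** Averaging (7) gives

$$b-\bar x^T=\bar v+o(1),\qquad\bar v=\frac1T\Big(v_T+\sum_{t=1}^{T-1}\gamma_tv_t\Big).$$

Coordinate $0$ of this identity reads $\bar v_0=\sigma+o(1)$. Moreover $\gamma_t\le K\beta_t/Z_t\le2K\log(Z_{t+1}/Z_t)$. The nonnegative weights defining $\bar v$ therefore sum to at most $\Gamma=(1+2K\log T)/T$. By (12) and the triangle inequality,

$$\|\bar v_{S^*}\|\le\frac{\sigma}{\sqrt{\alpha-1}}+5\omega\Gamma+o(1).$$

Outside $S^*$, the vector $\bar x^T$ equals $\frac1T\sum_t\rho\beta_t\mathbf 1_{J_t}+o(1)$. The sets $J_t$ are disjoint and $\kappa_t\beta_t^2\le1$, so this part has norm at most $T^{-1/2}+o(1)$. This proves (4).

**Proof of (5).** Let $\chi=1/\sqrt{s(\alpha-1)}$. Then $\lambda=\chi\sigma$ and $\chi=(1+o(1))\rho\sqrt\omega$. With $D=\lambda/(1-\theta)$, we show by induction that

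$$v_t\succeq\chi w_t-D\quad\text{on }S^*. \tag{13}$$

This holds for $t=1$ because $b\ge\lambda$ on $S^*$, and idle steps preserve it. Assume (13) at an active step $t$. The vector $(w_t,\chi w_t\mathbf 1_{S^*})$ has norm $\sqrt\omega\,w_t$, so $\sqrt\omega\,w_t\le Z_t+\sqrt s\,D+o(1)$. Multiplying by $\rho$ and using (9), we get on $I_t$

$$v_{t+1}=v_t\succeq\rho Z_t\succeq\chi w_t-\theta D\ge\chi w_{t+1}-\lambda-\theta D=\chi w_{t+1}-D.$$

On $S^*\setminus I_t$,

$$v_{t+1}-\chi w_{t+1}=(1-\gamma_t)(v_t-\chi w_t)+b-\lambda\succeq-D.$$

This proves (13). Together with (11) and (12), it yields $\|(v_t-\chi w_t\mathbf 1)_{S^*}\|\le C$. Averaging with the weights of $\bar v$ gives $\|(\bar v-\lambda\mathbf 1)_{S^*}\|\le C\Gamma+o(1)$. The part outside $S^*$ was bounded above, and (5) follows. $\square$

## Appendix C. Proof of Corollary 4.3

*First statement.* Each $S^t$ either equals $S^0$ or is covered by Theorem 4.1. Moreover $\mathbb E|S^0\cap S^*|=sk/n=o(s)$.

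*Second statement.* Condition (2) holds w.h.p. By (3),

$$|S^*\setminus S^{t_{BEST}}|\,x_{\min}^2\le\|x^{t_{BEST}}-x^*\|^2\le CR^2s\,x_{\min}^2/T.$$

If no index is missed, the least-squares fit is $x^*$.

*Third statement.* Let $\varepsilon=10^{-3}$. By the sum computed in Lemma B.1, at most $\exp(3\varepsilon k\Lambda+k)\le\exp(0.0015m+o(m))$ sets $J$ have size at most $3\varepsilon k$. By Fact 1 with $u=0.1$, w.h.p. all of them satisfy

$$\|A_{S^*\cup J}^TA_{S^*\cup J}-I\|\le1/4. \tag{14}$$

By (3), for $T$ large enough, the first run returns a least-squares fit $x$ on a set $S$ such that $h=x^*-x$ satisfies $\|h\|^2\le\varepsilon kx_{\min}^2$. We show that a restart from any such fit divides $\|h\|^2$ by at least $4$.

If $h=0$, the restart returns $x^*$. Otherwise $1\le|S^*\setminus S|=|S\setminus S^*|\le\varepsilon k$. For each fixed $S\ne S^*$, the vector $y$ has a Gaussian summand independent of $A_S$, so almost surely all $k$ fitted coefficients are nonzero. The restart therefore has $S^0=S$, $x^0=x$ and

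$$\mathcal X^1=x^*+(A^TA-I)h.$$

Choose $M\subseteq S^*\setminus S^1$ and $J\subseteq S^1\setminus S^*$, both of size $\min(|S^*\setminus S^1|,\lceil\varepsilon k\rceil)\le2\varepsilon k$. We have $\|\mathcal X^1_M\|\le\|\mathcal X^1_J\|$. Applying (14) on $S^*\cup S\cup J$ gives $\|x^*_M\|^2\le\|h\|^2/8$. Hence $|M|\le\varepsilon k/8$, which forces $M=S^*\setminus S^1$. Therefore

$$\|y-Ax^1\|^2\le\|A_Mx_M^*\|^2\le\tfrac5{32}\|h\|^2<\tfrac34\|h\|^2\le\|y-Ax^0\|^2.$$

The restart thus returns $x^1$, and (14) gives $\|x^1-x^*\|^2\le\frac5{24}\|h\|^2\le\frac14\|h\|^2$.

After $\lceil\log_4s\rceil$ restarts, the error is smaller than $x_{\min}$. The support is then $S^*$, and the output is $x^*$. $\square$
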